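\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Pmic}{\Pro_{\mathrm{mic}}}
\newcommand{\Pcan}{\Pro_{\mathrm{can}}}
\newcommand{\Emic}{\Exp_{\mathrm{mic}}}
\newcommand{\Ecan}{\Exp_{\mathrm{can}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\Sine}{\mathrm{Sine}_1}
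\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Bulk universality for dense random graphs\\ under linear constraints of small relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider dense random graphs on $n$ vertices subject to linear constraints on the edges, with no restriction on the number of constraints or on their coefficients. Suppose that the canonical edge probabilities are bounded away from $0$ and $1$, and that the relative entropy $S_n$ of the microcanonical ensemble with respect to the canonical ensemble is at most $n^{1-\varepsilon}$. We prove that, at every fixed energy where the limiting spectral density is positive, the \emph{local eigenvalue statistics} of the adjacency matrix are those of the Gaussian Orthogonal Ensemble in both ensembles, and the eigenvectors are delocalised. The exponent $1$, which is also the threshold for \emph{breaking of ensemble equivalence}, is optimal: universality can fail when $S_n=(n-2)\log 2$. The largest eigenvalue does not respect this threshold. We give a single linear constraint with $S_n=O(\log n)$ for which the difference between its two expectations diverges, which disproves the first implication in the working hypothesis of Dionigi, Garlaschelli, den Hollander and Mandjes. The main tool is a transfer method in which the edges are revealed in random order. By linearity, the bias created by the constraint is a function of the edges that are still hidden, and this prevents it from aligning with the eigenvectors.

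\medskip\noindent
\emph{Key words.} Constrained random graphs; ensemble equivalence; relative entropy; bulk universality; eigenvector delocalisation.\\
\emph{MSC2020:} 60B20, 05C80, 60K35.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}
A constraint on a graph with $n$ vertices defines two random graphs. The \emph{microcanonical ensemble} $\Pmic$ is uniform on the graphs that satisfy the constraint. The \emph{canonical ensemble} $\Pcan$ has maximal entropy among the laws that satisfy it in expectation. Let $S_n$ be the relative entropy of $\Pmic$ with respect to $\Pcan$. One speaks of ensemble equivalence (EE) when $S_n=o(n)$, and of breaking of ensemble equivalence (BEE) otherwise. For dense graphs, fixing the number of edges gives $S_n\asymp\log n$, while fixing all the degrees gives $S_n\asymp n\log n$ \cite{SMHG,GHR}.

\paragraph{The spectrum and BEE.}
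Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the adjacency matrix $A$, and put $\Delta_n=\Ecan[\lambda_1]-\Emic[\lambda_1]$. Dionigi, Garlaschelli, den Hollander and Mandjes \cite{DGHM} asked whether a spectral difference between the ensembles signals BEE. Their working hypothesis is that
\begin{equation}
\label{eq:WH}
\lim_{n\to\infty}\Delta_n\neq0\quad\Longrightarrow\quad\text{BEE},
\end{equation}
and that the converse holds with some exceptions. They checked it for constant degrees and for a fixed number of edges. Further evidence is given in \cite{DGHH,HM}.

They also raised a broader problem: to carry spectral results over from $\Pcan$ to $\Pmic$ by means of the relative entropy, without analysing the combinatorics of the constraint. Their transfer principle does this for events of canonical probability $o(\ee^{-S_n})$. It gives no information on events whose probability is of order one, and so cannot transfer the local limit laws of random matrix theory. In this paper we obtain these laws in the bulk of the spectrum, for linear constraints in the dense regime with $S_n\le n^{1-\varepsilon}$.

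\paragraph{Local statistics under hard constraints.}
For dense matrices with independent entries, the local statistics in the bulk are those of the Gaussian Orthogonal Ensemble (GOE); see \cite{BEYY,AEK,LSY} and the references there. The extension to correlated entries in \cite{EKS} assumes decay of cumulants, together with a lower bound on the covariance that any exact linear constraint violates. Among hard constraints, universality is known for random regular graphs \cite{BHKY,BH,HHW}, by proofs that use the specific structure of that model, in particular switchings. A random walk approach to Bernoulli ensembles was proposed in \cite{JS}, and the global semicircle law for matrices built from certain linear codes was proved in \cite{SXT}.

A general linear constraint offers no switchings, no symmetry and no local limit theorem. We know of no earlier universality theorem in which the only quantitative information on the conditioning is its probability.

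\paragraph{Main results.}
Let $\cE$ be the set of the $N=\binom n2$ pairs of vertices, and let $a_e\in\{0,1\}$ be the entry of $A$ at $e\in\cE$. A \emph{linear constraint} is a condition
\begin{equation}
\label{eq:linear}
\sum_{e\in\cE}a_e\,\vec c_e=\vec C^\star,\qquad \vec c_e,\ \vec C^\star\in\Real^d,
\end{equation}
where $d$, $\vec c_e$ and $\vec C^\star$ may depend on $n$ in any way. Under $\Pcan$ the edges are independent, with probabilities $p_e$. Put $H=A/\sqrt n$ and $\mu_i=\lambda_i/\sqrt n$. We assume that there are $\alpha\in(0,\frac12)$ and $\varepsilon\in(0,1)$ such that:
\begin{itemize}
\item[(A1)] $\alpha\le p_e\le1-\alpha$ for all $e\in\cE$ and all large $n$.
\item[(A2)] $S_n\le n^{1-\varepsilon}$ for all large $n$.
\item[(A3)] The mean empirical spectral distribution of $H$ under $\Pcan$ converges weakly.
\end{itemize}
Assumption (A3) always holds along subsequences, because $n^{-1}\tr H^2\le1$. The limit has a continuous density $\varrho$ (Lemma~\ref{lem:reduction}), which is a semicircle when $p_e\equiv p$.

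Write $\Sine$ for the bulk limit of the GOE eigenvalue process, normalised to have intensity one. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D>0$.

\begin{theorem}
\label{thm:main}
Consider linear constraints satisfying {\rm(A1)--(A3)}, and fix $E\in\Real$ with $\varrho(E)>0$. The following hold under both $\Pmic$ and $\Pcan$.\\
{\rm(1)} For all $J\ge1$ and $f_1,\dots,f_J\in C_c^\infty(\Real)$,
\begin{equation}
\label{eq:main}
\lim_{n\to\infty}\Exp\bigg[\prod_{j=1}^J\sum_{i=1}^nf_j\big(n\varrho(E)(\mu_i-E)\big)\bigg]
=\Exp\bigg[\prod_{j=1}^J\sum_{x\in\Sine}f_j(x)\bigg].
\end{equation}
Equivalently, all local correlation functions at $E$ converge vaguely to those of $\Sine$.\\
{\rm(2)} There is an $r>0$ such that, for every $\delta>0$, w.o.p.\ every unit eigenvector $v$ of $H$ with eigenvalue in $[E-r,E+r]$ satisfies $\|v\|_\infty\le n^{-1/2+\delta}$.
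\end{theorem}

The next theorem shows that the exponent in (A2) is optimal, and that the largest eigenvalue behaves differently.

\begin{theorem}
\label{thm:examples}
{\rm(1)} There is a linear constraint with canonical ensemble $G(n,\frac12)$ and $S_n=(n-2)\log2$ for which \eqref{eq:main} fails under $\Pmic$ at $E=0$.\\
{\rm(2)} There is a linear constraint with $d=1$ and positive integer coefficients, satisfying {\rm(A1)}, for which
\[
S_n=(5+o(1))\log n,\qquad \Delta_n\le-(2+o(1))\sqrt{\log n}.
\]
In particular, \eqref{eq:WH} is false.
\end{theorem}

Thus the expected largest eigenvalues can separate deep inside the regime of EE. In contrast, under (A1) and (A3), a difference in the limiting bulk statistics forces $\limsup_{n}\log S_n/\log n\ge1$. This is a version of \eqref{eq:WH} that is true at the level of exponents.

\begin{remark}
\label{rmk:scope}
We prove Theorem~\ref{thm:main} for any product measure $\Pcan$ satisfying (A1) and (A3), conditioned on an event \eqref{eq:linear} of probability at least $\exp(-n^{1-\varepsilon})$, with the $\vec c_e$ in any abelian group. For $d\le n^{1-2\varepsilon}$ this covers the following models.
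\begin{itemize}
\item Split $\cE$ into $d$ arbitrary classes and fix the number of edges in each class, at densities in $[\alpha,1-\alpha]$. Then $S_n\le d\log(N+1)$. Microcanonical block models with up to $n^{1/2-\varepsilon}$ blocks are of this form.
\item Take any $d$ integer constraints with polynomially bounded coefficients. They have at most $\exp(O(d\log n))$ joint values, so the theorem applies w.o.p.\ to a value drawn from $\Pcan$.
\item Take the uniform law on any coset of any binary linear code in $\{0,1\}^{\cE}$ of codimension $d$. Then $S_n=d\log2$.
\end{itemize}
\end{remark}

\begin{remark}
Linearity cannot be dropped. Conditioning $G(n,\frac12)$ on having no $\mu_i$ in $[-1/(10n),1/(10n)]$ costs bounded relative entropy and changes the local statistics. We do not treat the window $n^{1-o(1)}\le S_n=o(n)$, so we do not prove that EE alone implies \eqref{eq:main}. Sparse graphs, the spectral edges and the constraint on the full degree sequence are also outside the scope of Theorem~\ref{thm:main}.
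\end{remark}

\paragraph{Outline.}
Section~\ref{sec:gibbs} recalls the two ensembles. Section~\ref{sec:transfer} describes the transfer method and states the central estimate, Proposition~\ref{prop:core}. Theorem~\ref{thm:examples} is proved in Section~\ref{sec:examples}, Proposition~\ref{prop:core} in Section~\ref{sec:core}, and Theorem~\ref{thm:main} in Section~\ref{sec:univ}.

\section{Gibbs ensembles for linear constraints}
\label{sec:gibbs}

Identify graphs with elements of $\{0,1\}^\cE$, and let $\Gamma\neq\emptyset$ be the set of solutions of \eqref{eq:linear}. The canonical ensemble is the product measure with
\begin{equation}
\label{eq:pe}
p_e=\big(1+\ee^{\langle\vec\theta^\star,\vec c_e\rangle}\big)^{-1},
\end{equation}
where $\vec\theta^\star$ is chosen such that $\sum_ep_e\vec c_e=\vec C^\star$. It gives the same weight to all the elements of $\Gamma$. Therefore
\begin{equation}
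\label{eq:cond}
\Pmic=\Pcan(\,\cdot\mid\Gamma),\qquad S_n=-\log\Pcan(\Gamma).
\end{equation}
Call a subset of $\{0,1\}^\cE$ \emph{additive} if it has the form $\{\xi\colon\sum_ec_e(\xi_e)=c^\star\}$, where the maps $c_e$ take values in an abelian group. The proof of Theorem~\ref{thm:main} uses only (A1)--(A3), \eqref{eq:cond}, the independence of the edges under $\Pcan$ and the additivity of $\Gamma$. The whole space is additive, so it suffices to treat $\Pmic$.

\paragraph{Notation.}
For a real symmetric matrix $H$ and $z\notin\Real$, put
\[
G_H(z)=(H-z)^{-1},\qquad m_H(z)=n^{-1}\tr G_H(z),\qquad R_H(z)=I+|G_H(z)|,
\]
where $|G|=(G^*G)^{1/2}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\hs{\cdot}$ for the Hilbert--Schmidt norm, and $\be_i$ for the coordinate vectors. Set
\[
\ell=(\log n)^2,\qquad \Psi=\ell^4 .
\]
Constants $c,C$, and the constants implicit in ``w.o.p.'', depend only on parameters that have been fixed. We write $x\lesssim y$ for $x\le(\log n)^Cy$. Throughout, $n$ is large.

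\section{Transfer method}
\label{sec:transfer}

\paragraph{Rare events.}
The transfer principle of \cite{DGHM} is the inequality
\begin{equation}
\label{eq:rare}
\Pmic(B)\le\ee^{S_n}\,\Pcan(B).
\end{equation}
It will give us the spectrum on the macroscopic scale. For smaller scales we use the following lemma.

\paragraph{Conditional bias.}
Fix $q\in(0,\frac12)$, and let $\QQ$ be the law of independent Bernoulli$(q)$ variables indexed by $\cE$.

\begin{lemma}
\label{lem:bias}
Let $\xi$ have law $\QQ$ conditioned on an additive event of probability $\ee^{-S}$. For $U\subseteq\cE$ and $e\in U$, put $b^U_e=\Pro(\xi_e=1\mid\xi_{U^c})-q$.\\
{\rm(a)} The vector $b^U$ is a function of $\xi_U$.\\
{\rm(b)} Given $\xi_{U^c}$, the law of $\xi_U$ is the product law conditioned on an additive event. With probability at least $1-\ee^{-\ell}$, this event has probability at least $\ee^{-S-\ell}$ and $\sum_{e\in U}(b_e^U)^2\le\frac12(S+\ell)$.
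\end{lemma}

\begin{proof}
Let $C_U=\sum_{e\in U}c_e(\xi_e)$ and $\pi_U(c)=\QQ(C_U=c)$. Given $\xi_{U^c}$, the law of $\xi_U$ is $\QQ(\,\cdot\mid C_U=c)$ with $c=c^\star-C_{U^c}$. Since the constraint holds, $c$ is also the realised value of $C_U$. This proves (a).

Next, $\Pro(C_U=c)=\ee^S\pi_U(c)\,\pi_{U^c}(c^\star-c)$. The sum of these numbers over all $c$ with $\pi_U(c)<\ee^{-S-\ell}$ is at most $\ee^{-\ell}$. Finally, the relative entropy of $\QQ(\,\cdot\mid C_U=c)$ with respect to the product law is $-\log\pi_U(c)$. It dominates the sum of the relative entropies of the marginals, which is at least $2\sum_e(b^U_e)^2$ by Pinsker's inequality.
\end{proof}

\paragraph{Resolvent bounds.}
Fix $E\in\Real$, $0<\delta\le\varepsilon<1$, $r,\kappa\in(0,1)$ and $K>1$. For $0\le l\le N$, put
\[
T=q(1-q),\qquad t_l=Tl/N,\qquad \eta_l=n^{-1+\delta}+\kappa t_l,
\]
and define the rectangles
\[
\cD_l=\big\{z\colon\ |\re z-E|\le r+3Kt_l,\ \ \eta_l\le\im z\le r+3Kt_l\big\}.
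\]
A \emph{conditioned model} is a random matrix
\begin{equation}
\label{eq:model}
H=H(\xi)=V+\sum_{e\in\cE}(\xi_e-q)X_e,\qquad X_{ik}=\frac{\beta_{ik}}{\sqrt n}\,(\be_i\be_k^{\mathsf T}+\be_k\be_i^{\mathsf T}),
\end{equation}
where the real symmetric matrix $V$ and the numbers $\beta_e\in[-1,1]$ are deterministic, and:
\begin{itemize}
\item[(M1)] $\xi$ has law $\QQ$ conditioned on an additive event of probability at least $\exp(-3n^{1-\varepsilon})$.
\item[(M2)] $\sum_{k\ne i}(1-\beta_{ik}^2)\le\sqrt n$ for all $i$.
\item[(M3)] $\im m_V\ge3\kappa$ and $|m_V|\le K$ on $\cD_N$.
\end{itemize}
The rectangle $\cD_N$ is at distance at least $\kappa T$ from the real axis. Hence $\|G_V\|\le C$ on $\cD_N$, and (M3) is a macroscopic condition. The rectangle $\cD_0$ reaches down to $\im z=n^{-1+\delta}$.

\begin{proposition}
\label{prop:core}
Let $H$ be a conditioned model. Let $M_0$ be a deterministic real symmetric matrix with $\hs{M_0}\le1$ and $\sup_{w\in\cD_N}|\tr G_V(w)M_0|\le\ell n^{\delta/2}$. Then w.o.p., for all $z\in\cD_0$,
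\[
\operatorname{dist}\big(m_H(z),m_V(\cD_N)\big)\le n^{-\delta/5},\qquad
\max_iR_H(z)_{ii}\le\Psi,\qquad
\hs{R_H(z)^{1/2}M_0R_H(z)^{1/2}}\le\Psi .
\]
The probability bound is uniform in $V$, $\beta$, $M_0$ and the additive event.
\end{proposition}

\paragraph{Role of linearity and of the relative entropy.}
Reveal the edges one at a time. When the set $U$ is still hidden, the conditioning acts to first order through the matrix $D=\sum_{e\in U}b_e^UX_e$, and $\hs D^2\le(S+\ell)/n$ by Lemma~\ref{lem:bias}(b). The last bound in Proposition~\ref{prop:core} says that a suitable \emph{deterministic} matrix of small Hilbert--Schmidt norm is a small perturbation of the resolvent, even near the microscopic scale. This explains the threshold $S\approx n$.

The difficulty is that $D$ is random, and for a general event it may be aligned with the eigenvectors of the revealed matrix. For an additive event, Lemma~\ref{lem:bias}(a) shows that $D$ becomes deterministic when we condition on the \emph{hidden} edges. The other edges are then still conditioned on an additive event. They carry a new bias, but it is needed only at earlier stages of the process, so an induction is possible.

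We implement this with the method of random characteristics of von Soosten and Warzel \cite{vSW}. For Wigner matrices, two-resolvent bounds in the Hilbert--Schmidt norm are due to Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}, and they were derived along characteristics in \cite{CEH}. The passage to local statistics follows the three-step strategy of Erd\H{o}s, Schlein and Yau, with a Lindeberg comparison as in \cite{TV} and the theorem of Landon, Sosoe and Yau \cite{LSY}. The new ingredients are the induction over conditionings and the resampling estimate in Lemma~\ref{lem:resample}, which takes the place of switchings.

\section{Proof of Theorem~\ref{thm:examples}: two constraints}
\label{sec:examples}

\paragraph{Twin vertices.}
Impose $a_{1k}-a_{2k}=0$ for $3\le k\le n$. Then $\vec\theta^\star=0$, the canonical ensemble is $G(n,\frac12)$, $\varrho(0)>0$ and $S_n=(n-2)\log2$. On $\Gamma$ we have $A(\be_1-\be_2)=-a_{12}(\be_1-\be_2)$, so $0$ is an eigenvalue with $\Pmic$-probability at least $\frac12$. Hence \eqref{eq:main} fails for $J=1$ and any $f_1\ge0$ with $f_1(0)=1$ and $\int f_1<\frac12$. This proves (1).

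\paragraph{One heavy edge.}
Let $Q=3\lceil n\sqrt{\log n}\,\rceil$ and $L=\sum_{e\ne\{1,2\}}a_e$. Impose
\[
Qa_{12}+L=C^\star,\qquad C^\star=\lfloor(N-1)/2\rfloor+Q/3 .
\]
The canonical mean of the left-hand side is decreasing in $\theta$. Since $N=o(Q^2)$, at $\theta=s/Q$ with $s$ fixed it equals $\frac12(N-1)+Q\,[(1+\ee^s)^{-1}+o(1)]$. Therefore $Q\theta^\star\to\log2$. By \eqref{eq:pe}, $p_{12}\to\frac13$, and the other edges have a common probability $p<\frac12$ with $p\to\frac12$. In particular, (A1) holds.

Under $\Pcan$, the variable $L$ is binomial with mean $C^\star-Qp_{12}$ and variance $(\frac18+o(1))n^2$. The de Moivre--Laplace theorem, which is valid for deviations $o(N^{2/3})$, gives
\[
\Pcan(L=C^\star)=n^{-5+o(1)},\qquad\Pcan(L=C^\star-Q)=n^{-17+o(1)} .
\]
Hence $S_n=(5+o(1))\log n$ and $\Pmic(a_{12}=1)=n^{-12+o(1)}$. The largest eigenvalue is at least the average degree, so
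\[
\Emic[\lambda_1]\ge\tfrac2n\,\Emic[L]=\tfrac n2+(2+o(1))\sqrt{\log n}.
\]
On the other hand, $\lambda_1$ is increasing in the edges and all $p_e\le\frac12$. So $\Ecan[\lambda_1]$ is at most its value for $G(n,\frac12)$, which is $\frac n2+O(1)$ (see \cite{FK} and \cite[Theorem 1.1]{DGHM}). This proves (2).\qed

\section{Proof of Proposition~\ref{prop:core}: resolvent bounds}
\label{sec:core}

In Section~\ref{sec:test} we define a family of test matrices that contains all the biases we will meet. In Section~\ref{sec:ind} we formulate the induction hypothesis. Sections~\ref{sec:fluct} and \ref{sec:drift} estimate the effect of revealing one edge, and Section~\ref{sec:close} closes the induction.

\subsection{Random ordering and test matrices}
\label{sec:test}

Let $e(1),\dots,e(N)$ be a uniformly random enumeration of $\cE$, independent of $\xi$. Put
\[
B_l=\{e(1),\dots,e(l)\},\qquad H_l=V+\sum_{e\notin B_l}(\xi_e-q)X_e .
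\]
The index $l$ counts the hidden edges and runs downwards, from $H_N=V$ to $H_0=H$. For $0\le j<l\le N$, write
\[
U=B_l\setminus B_j,\qquad u=l-j,\qquad\rho_u=\sqrt{n/u}+n/u,
\]
and define the $n\times n$ matrices
\[
\Sigma^U_{ik}=\frac Nu\,\beta_{ik}^2\,1_{\{ik\in U\}}-1,\qquad
L_i^U=\frac1n\operatorname{diag}(\Sigma^U_{i1},\dots,\Sigma^U_{in}),\qquad
D^U=\sum_{e\in U}b^U_eX_e ,
\]
with $\Sigma^U_{ii}=-1$. Let $\deg_U(i)$ be the number of pairs in $U$ that contain $i$.

\begin{lemma}
\label{lem:sets}
W.o.p., for all $j<l$, all $i$ and all $w\in\cD_N$,
\begin{gather}
\deg_U(i)\le\ell\,(1+u/n),\qquad\|\Sigma^U\|\le\ell n\rho_u,\label{eq:quasi}\\
|\tr G_V(w)L^U_i|\le\ell\rho_u,\qquad\sum_{ik\in U}|G_V(w)_{ik}|^2\le\ell\,(1+u/n),\label{eq:init}\\
\sum_{e\in U}(b_e^U)^2\le2n^{1-\varepsilon},\qquad\hs{D^U}\le2n^{-\varepsilon/2}.\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:bias} follow from Lemma~\ref{lem:bias}(b) and a union bound.

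For the others, note that $U$ is a uniform subset of size $u$. We may instead include each pair independently with probability $u/N$, because the size then equals $u$ with probability at least $1/(N+1)$. The degree and the sum in \eqref{eq:init} are sums of bounded non-negative independent terms with total mean $O(u/n)$, so Chernoff's bound applies.

After centring, $\frac uN\Sigma^U$ and $\frac{un}N\tr G_V(w)L_i^U$ are sums of bounded independent terms with variance parameter $O(u/n)$. By the matrix and scalar Bernstein inequalities \cite{Tropp}, they exceed $\frac14\ell(1+\sqrt{u/n})$ in norm with probability at most $Cn\ee^{-c\ell}$. By (M2), the means of $\Sigma^U$ and $\tr G_V(w)L^U_i$ have norm $O(\sqrt n)$ and $O(n^{-1/2})$ respectively, and $\rho_u\ge n^{-1/2}$. A union bound over $j,l,i$ and an $n^{-10}$-net of $\cD_N$ completes the proof.
\end{proof}

Let $\Omega_1$ be the event in Lemma~\ref{lem:sets}. The \emph{test matrices of level $0$} are $M_0$ and the matrices $\be_i\be_i^{\mathsf T}$. The \emph{test matrices of level $l\ge1$} are
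\[
D^U/\hs{D^U}\quad\text{and}\quad L_i^U/(\ell\rho_u),\qquad U=B_l\setminus B_j,\quad 0\le j<l,\quad 1\le i\le n,
\]
with $0/0=0$. There are polynomially many test matrices. By Lemma~\ref{lem:bias}(a), those of level $j$ are measurable with respect to
\[
\mathcal G_j=\sigma\big(e(k),\xi_{e(k)}\colon k\le j\big).
\]
This is the point where additivity is essential. By \eqref{eq:quasi}, \eqref{eq:init} and the Cauchy--Schwarz inequality, on $\Omega_1$ every test matrix $M$ of level $j$ satisfies
\begin{equation}
\label{eq:adm}
\hs M\le1,\qquad\sup_{w\in\cD_N}|\tr G_V(w)M|\le\ell\sqrt{n\eta_j}.
\end{equation}

\subsection{Induction hypothesis and characteristics}
\label{sec:ind}

Let $(\mathrm I_l)$ be the statement that, for all $z,z'\in\cD_l$ and all test matrices $M$ of level at most $l$,
\begin{align}
\operatorname{dist}\big(m_{H_l}(z),m_V(\cD_N)\big)&\le n^{-\delta/5},\label{eq:I1}\\
|\tr G_{H_l}(z)M|&\le\sup_{w\in\cD_N}|\tr G_V(w)M|+n^{\delta/4},\label{eq:I2}\\
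\hs{R_{H_l}(z)^{1/2}MR_{H_l}(z')^{1/2}}&\le\Psi.\label{eq:I3}
\end{align}
For $M=\be_i\be_i^{\mathsf T}$, \eqref{eq:I3} gives $R_{H_l}(z)_{ii}\le\Psi$. So it suffices to prove that $(\mathrm I_0)$ holds w.o.p. On $\Omega_1$ the statement $(\mathrm I_N)$ holds, because $\|G_V\|\le C$ on $\cD_N$.

To recover $R$ from resolvents we use that, for every real symmetric $H$ and every $z\in\cD_l$,
\begin{equation}
\label{eq:dyadic}
R_H(z)\le C\Big(I+\sum_{z'}\im G_H(z')\Big),
\end{equation}
where the sum runs over the $O(\log n)$ points $z'=\re z+\ii\,2^s\im z$, $s=0,1,\dots$, that lie in $\cD_l$. Indeed, let $\mu\in\Real$. If $|\mu-z|>r$, then $|\mu-z|^{-1}\le C$. Otherwise choose $s$ with $2^s\im z\le|\mu-z|<2^{s+1}\im z$. Then $z'\in\cD_l$ and $|\mu-z|^{-1}\le4\im(\mu-z')^{-1}$.

The \emph{characteristic} started from $w\in\cD_N$ is defined by
\begin{equation}
\label{eq:char}
z(N)=w,\qquad z(l-1)=z(l)-\frac TN\,m_{H_l}(z(l)),
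\end{equation}
for as long as $z(l)\in\cD_l$. It is \emph{alive at $l$} if $z(k)\in\cD_k$ for all $k\ge l$. The characteristic started from $\bar w$ is its complex conjugate.

Fix a test matrix $M$ of level $j$ and two characteristics $\vec z=(z_1,z_2)$, with deterministic starting points in $\cD_N$ or its complex conjugate. With $G_a=G_H(z_a)$, we follow three observables $F(H,\vec z)$:
\[
\text{(L)}\ \ \tr G_1M,\qquad\qquad\text{(Q1)}\ \ \tr G_1M^2,\qquad\qquad\text{(Q2)}\ \ \tr G_1MG_2M .
\]
Put $\gamma=1$ in case (L), and $\gamma=n^{-\delta/4}$ in cases (Q1) and (Q2). We use the $\sigma$-algebras
\[
\cF_l=\mathcal G_j\vee\sigma\big(e(k),\xi_{e(k)}\colon k>l\big),\qquad j\le l\le N,
\]
which increase as $l$ decreases. The objects $M$, $H_l$, $\vec z(l)$ and $U=B_l\setminus B_j$ are $\cF_l$-measurable. For $l>j$, given $\cF_l$, the pair $e(l)$ is uniform on $U$. Given also that $e(l)=e$, the variable $y=\xi_e-q$ satisfies
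\begin{equation}
\label{eq:moments}
\Exp[y]=b^U_e,\qquad\Exp[y^2]=T+(1-2q)\,b_e^U,\qquad|y|\le1 .
\end{equation}

Let $\mathcal A_l\in\cF_l$ be the event that both characteristics are alive at $l$, that \eqref{eq:quasi} holds for $U$, and that \eqref{eq:I3} holds at $l$ for $M$ and for all $\be_i\be_i^{\mathsf T}$. Define
\[
Z_l=1_{\mathcal A_l}\,\big[F(H_{l-1},\vec z(l))-F(H_l,\vec z(l))\big],\qquad\widehat Z_l=Z_l-\Exp[Z_l\mid\cF_l],\qquad j<l\le N.
\]

\subsection{Fluctuations}
\label{sec:fluct}

In this section and the next, $l>j$ is fixed and we work on $\mathcal A_l$. We abbreviate $\eta=\eta_l$, $z_a=z_a(l)$, $G_a=G_{H_l}(z_a)$ and $R_a=R_{H_l}(z_a)$, and write $\av$ for the average over $e=ik\in U$. Since $N\eta\ge c(n^{1+\delta}+u)$, we have
\begin{equation}
\label{eq:scales}
\frac1{N\eta}\le\frac Cu,\qquad
\frac1{Nn\eta^2}+\frac{\rho_u}{N\eta}\le\frac{Cn^{-\delta/2}}u,\qquad
\frac{\rho_u}N\sqrt{\frac n\eta}\le\frac Cu,\qquad
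1+\frac un\le Cn\eta .
\end{equation}

In case (L) set $G_2=G_1$ and $R_2=R_1$. In case (Q1) set $G_2=R_2=I$. In all cases $G_a$ is symmetric, commutes with $R_a$, and satisfies $\|R_a^{-1}G_a\|\le1$. Define
\[
x_i=\|R_2^{1/2}MG_1\be_i\|+\|R_1^{1/2}MG_2\be_i\| .
\]
We have $\hs{R_1^{1/2}MR_2^{1/2}}\le\Psi$, $(R_a)_{ii}\le\Psi$ and $\|R_a\|\le C/\eta$. Together with the degree bound in \eqref{eq:quasi}, this gives
\begin{equation}
\label{eq:x}
\max_ix_i\lesssim1,\qquad\sum_ix_i^2\lesssim\frac1\eta,\qquad\av(x_i^2+x_k^2)\lesssim\frac nu .
\end{equation}

Introduce the following matrices, where those not listed are zero:
\[
\begin{array}{ll}
\text{(L)}&Y_1=G_1MG_1,\\
\text{(Q1)}&Y_1=G_1M^2G_1,\\
\text{(Q2)}&Y_1=G_1MG_2MG_1,\quad Y_2=G_2MG_1MG_2,\quad Y_0=G_1MG_2 .
\end{array}
\]
For non-negative vectors $g,h$, say that a matrix $P$ has \emph{type} $(g,h)$ if $P_{ik}=\mathbf u_i^{\mathsf T}\mathbf v_k$ for complex vectors with $\|\mathbf u_i\|\lesssim g_i$ and $\|\mathbf v_k\|\lesssim h_k$. Types multiply under entrywise products, as one sees by taking tensor products. If $P$ has type $(g,h)$, then $|P_{ik}|\lesssim g_ih_k$, and \eqref{eq:quasi} gives
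\begin{equation}
\label{eq:schur}
\Big|\sum_{i,k}\Sigma^U_{ik}P_{ik}\Big|\lesssim n\rho_u\,\|g\|\,\|h\| .
\end{equation}
Writing $G_a=R_a^{1/2}(R_a^{-1}G_a)R_a^{1/2}$, we read off the following types, where $\one=(1,\dots,1)$. The matrix $G_a$ has type $(\one,\one)$, and $Y_0$ has type $(x,\one)$. In case (L), $Y_1$ has type $(x,\one)$. In cases (Q1) and (Q2), $Y_1$ and $Y_2$ have type $(x,x)$.

The resolvent expansion gives $F(H_l+yX_e,\vec z)=\sum_{s\ge0}y^sF^{(s)}_e$ for $|y|\le1$, with
\begin{equation}
\label{eq:F12}
F_e^{(1)}=-\sum_{a=1,2}\tr X_eY_a,\qquad
F_e^{(2)}=\sum_{a=1,2}\tr X_eG_aX_eY_a+\tr X_eY_0X_eY_0^{\mathsf T}.
\end{equation}
For $e=ik$ and $s\ge1$, the coefficient $F^{(s)}_e$ is a sum of at most $(s+1)2^s$ terms. Each is $\pm\beta_e^sn^{-s/2}$ times a product of $s$ matrix entries with indices in $\{i,k\}$. Either one factor is an entry of $Y_1$ or $Y_2$, or two factors are entries of $Y_0$. The other factors are entries of $G_1$ or $G_2$, which are bounded by $\Psi$. So the series converges, and for $s_0\in\{1,2,3\}$,
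\begin{equation}
\label{eq:tail}
\sum_{s\ge s_0}|F_e^{(s)}|\lesssim n^{-s_0/2}\times
\begin{cases}x_i+x_k&\text{in case (L)},\\ x_i^2+x_k^2&\text{in cases (Q1), (Q2)}.\end{cases}
\end{equation}

\begin{lemma}
\label{lem:mart}
W.o.p., $\max_{j\le l<N}\big|\sum_{k>l}\widehat Z_k\big|\lesssim\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:x} and \eqref{eq:tail}, $|Z_l|\lesssim n^{-1/2}$. In case (L) they also give $\Exp[|Z_l|^2\mid\cF_l]\lesssim1/u$. In the other two cases, $|F_e^{(1)}|\lesssim|\beta_e|\,n^{-1/2}x_ix_k$, and
\[
\frac1n\av(\beta_e^2x_i^2x_k^2)=\frac1{2Nn}\sum_{i,k}(1+\Sigma^U_{ik})\,x_i^2x_k^2
\lesssim\frac1{Nn\eta^2}+\frac{\rho_u}{N\eta}\lesssim\frac{n^{-\delta/2}}u .
\]
The terms with $s\ge2$ have mean square $\lesssim1/(nu)$. In all cases, therefore, $\Exp[|Z_l|^2\mid\cF_l]\lesssim\gamma^2/(l-j)$. These bounds are deterministic because of the indicator in $Z_l$, and their sum is $\lesssim\gamma^2$. Freedman's inequality \cite{Freedman}, applied to the real and imaginary parts, gives the claim.
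\end{proof}

\subsection{Drift}
\label{sec:drift}

\begin{lemma}
\label{lem:drift}
Suppose that $\Omega_1$ and $(\mathrm I_l)$ hold, and that both characteristics are alive at $l>j$. Then
\[
\big|F(H_{l-1},\vec z(l-1))-F(H_l,\vec z(l))-\widehat Z_l\big|
\le\frac{\gamma(\log n)^C+C\ell^2\Psi\,1_{\mathrm{(Q2)}}}{l-j},
\]
where $1_{\mathrm{(Q2)}}$ equals $1$ in case {\rm(Q2)} and $0$ otherwise.
\end{lemma}

\begin{proof}
The event $\mathcal A_l$ occurs. So the expression to be bounded is the sum of $\Exp[Z_l\mid\cF_l]$ and the change in $F(H_{l-1},\cdot)$ caused by the move of $\vec z$.

\medskip\noindent
\emph{1. The move of $\vec z$.} If $|\zeta-z_a|\le\eta/2$, then $|G_{H_l}(\zeta)|\le2R_a$. Hence, on the polydisc of radius $\eta/2$ around $\vec z(l)$, the estimates of Section~\ref{sec:fluct} give $|F(H_{l-1},\cdot)-F(H_l,\cdot)|\lesssim n^{-1/2}$, and \eqref{eq:I3} gives $|F(H_l,\cdot)|\lesssim\sqrt n$. The move has size $O(1/N)$ by \eqref{eq:I1}, and $\partial_{z_a}F(H_l,\vec z)=\tr Y_a$. Cauchy's estimates yield
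\begin{equation}
\label{eq:move}
\Big|F(H_{l-1},\vec z(l-1))-F(H_{l-1},\vec z(l))+\frac TN\sum_{a=1,2}m_{H_l}(z_a)\tr Y_a\Big|
\lesssim\frac{n^{-1/2}}{N\eta}+\frac{\sqrt n}{(N\eta)^2}\lesssim\frac{n^{-1/2}}u .
\end{equation}

\medskip\noindent
\emph{2. The bias and the higher orders.} By \eqref{eq:moments},
\begin{equation}
\label{eq:EZ}
\big|\Exp[Z_l\mid\cF_l]-T\av F_e^{(2)}\big|
\le\big|\av(b_e^UF_e^{(1)})\big|+\av|b_e^UF^{(2)}_e|+\av\sum_{s\ge3}|F_e^{(s)}| .
\end{equation}
The first term on the right is at most $u^{-1}\sum_a|\tr D^UY_a|$. Since $D^U/\hs{D^U}$ is a test matrix of level $l$, \eqref{eq:I3} and \eqref{eq:bias} give
\[
|\tr D^UY_a|\le\hs{R_a^{1/2}D^UR_a^{1/2}}\,\hs{R_a^{-1/2}Y_aR_a^{-1/2}}\le\Psi^3\hs{D^U}\lesssim n^{-\varepsilon/2}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:bias}, \eqref{eq:x} and \eqref{eq:tail}, the second term is
\[
\lesssim n^{-1}(n^{1-\varepsilon}/u)^{1/2}(n/u)^{1/2}=n^{-\varepsilon/2}/u.
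\]
The third term is $\lesssim n^{-3/2}\sqrt{n/u}\le1/u$ in case (L), and $\lesssim n^{-1/2}/u$ otherwise. So the right-hand side of \eqref{eq:EZ} is $\lesssim\gamma/u$.

It remains to evaluate $\av F_e^{(2)}$. For any matrices $P,P'$,
\begin{equation}
\label{eq:second}
\av\tr X_ePX_eP'=\frac{\tr P\,\tr P'+\tr P^{\mathsf T}P'}{Nn}
+\frac1{Nn}\sum_{i,k}\Sigma^U_{ik}\big(P_{ii}P'_{kk}+P_{ik}P'_{ik}\big).
\end{equation}
By \eqref{eq:F12}, we need this for $(P,P')=(G_a,Y_a)$ and for $(P,P')=(Y_0,Y_0^{\mathsf T})$.

\medskip\noindent
\emph{3. The terms with $\Sigma^U$.} In case (L), the two arrays in the last sum of \eqref{eq:second} have types $(\one,x)$ and $(x,\one)$. By \eqref{eq:schur} and \eqref{eq:scales}, they contribute $\lesssim N^{-1}\rho_u\sqrt{n/\eta}\lesssim1/u$.

In cases (Q1) and (Q2), all the arrays other than $(G_a)_{ii}(Y_a)_{kk}$ have type $(x,x)$, and contribute $\lesssim\rho_u/(N\eta)\lesssim n^{-\delta/2}/u$. For the remaining array we use that $L_k^U/(\ell\rho_u)$ is a test matrix of level $l$. By \eqref{eq:I2} and \eqref{eq:init},
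\[
\frac1{Nn}\Big|\sum_{i,k}\Sigma^U_{ik}(G_a)_{ii}(Y_a)_{kk}\Big|
=\frac1N\Big|\sum_k(Y_a)_{kk}\tr G_aL_k^U\Big|
\lesssim\frac{n^{\delta/4}\rho_u}{N\eta}\lesssim\frac{n^{-\delta/4}}u .
\]

\medskip\noindent
\emph{4. The terms with traces.} After multiplication by $T$, the terms $(Nn)^{-1}\tr G_a\tr Y_a$ cancel the main term of the move in \eqref{eq:move} exactly.

Consider $\tr P^{\mathsf T}P'$. In cases (Q1) and (Q2), the trace norm of $Y_1$ and $Y_2$ is at most $\sum_ix_i^2$, and $\hs{Y_0}\lesssim1/\eta$. So $|\tr P^{\mathsf T}P'|\lesssim\eta^{-2}$, which contributes $\lesssim n^{-\delta/2}/u$. For case (L), put $\phi(z)=\tr G_{H_l}(z)M$. On $\cD_l$ we have $\hs{G_{H_l}(z)^2}^2\le n\eta^{-3}\im m_{H_l}(z)\le Cn\eta^{-3}$. Together with \eqref{eq:adm}, \eqref{eq:I2} and \eqref{eq:I3}, this gives
\begin{equation}
\label{eq:phi}
|\phi(z)|\le2\ell\sqrt{n\eta},\qquad|\phi''(z)|=2|\tr G_{H_l}(z)^3M|\le C\Psi\sqrt{n/\eta^3},\qquad z\in\cD_l .
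\end{equation}
In case (L) we have $\tr G_1Y_1=\frac12\phi''(z_1)$, which contributes $\lesssim1/(N\eta)\lesssim1/u$.

Only the term $(Nn)^{-1}(\tr Y_0)^2$ in case (Q2) is left, and here the power of $\Psi$ matters. Apply Taylor's formula in the rectangle $\cD_l$ with a horizontal step of length $\eta\Psi^{-1/2}$. By \eqref{eq:phi}, we get $|\phi'|\le C\ell\sqrt{\Psi n/\eta}$ on $\cD_l$. The resolvent identity gives
\[
\tr Y_0=\frac{\phi(z_1)-\phi(z_2)}{z_1-z_2},
\]
to be read as $\phi'(z_1)$ if $z_1=z_2$. If $z_1,z_2$ lie in the same half-plane, we use the bound on $\phi'$ and the convexity of $\cD_l$. Otherwise $|z_1-z_2|\ge2\eta$, and we use the bound on $\phi$. In both situations
\[
\frac{|\tr Y_0|^2}{Nn}\le\frac{C\ell^2\Psi}{N\eta}\le\frac{C\ell^2\Psi}u .\qedhere
\]
\end{proof}

\subsection{Closing the induction}
\label{sec:close}

Since $N\eta_k\ge\kappa Tk$, there is a constant $C_0$ such that
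\begin{equation}
\label{eq:lip}
\prod_{k=1}^N\Big(1+\frac{2KT}{N\eta_k}\Big)\le n^{C_0}.
\end{equation}
Fix an $n^{-C_0-10}$-net of $\cD_N$ of polynomial size. Let $\Omega_2$ be the event that the bound in Lemma~\ref{lem:mart} holds for all test matrices, all three observables, and all starting points in the net or its conjugate. Then $\Omega_1\cap\Omega_2$ holds w.o.p. The rest of the argument is deterministic on this event.

Let $l<N$, and assume $(\mathrm I_k)$ for all $k>l$. We first show that every $z\in\cD_l$ is reached by a characteristic. For $k>l$, (M3) and \eqref{eq:I1} imply that $m_{H_k}$ maps $\cD_k$ into the compact convex set
\[
\mathcal M=\{\zeta\colon\im\zeta\ge2\kappa,\ |\zeta|\le2K\}.
\]
If $z\in\cD_{k-1}$, then $z+\frac TN\mathcal M$ lies in $\cD_k$, at distance at least $\kappa T/N$ from its boundary. By Brouwer's theorem, it contains a point $z'$ with $z'=z+\frac TNm_{H_k}(z')$. Iterating, we find a characteristic that ends at any prescribed $z\in\cD_l$ and stays at distance at least $\kappa T/N$ from $\partial\cD_k$ for $k>l$.

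On the convex set $\cD_k$ we have $|m_{H_k}'(z)|\le\im m_{H_k}(z)/\im z\le2K/\eta_k$. By \eqref{eq:lip}, the characteristic started from the nearest net point $w$ stays within $n^{-10}$ of the one just constructed. So it is alive at $l+1$, and at index $l$ it is within $n^{-10}$ of $z$. A displacement of this size changes the observables by at most $n^{-5}$.

Now sum Lemma~\ref{lem:drift} over the steps $N,\dots,l+1$ and use $\Omega_2$. For every test matrix $M$ of level at most $l$ we obtain
\begin{equation}
\label{eq:out1}
|\tr G_{H_l}(z)M-\tr G_V(w)M|\lesssim1,\qquad
|\tr G_{H_l}(z)M^2-\tr G_V(w)M^2|\lesssim n^{-\delta/4},
\end{equation}
where $w$ depends on $z$ but not on $M$. The initial values of (Q1) and (Q2) are $O(1)$. So we also obtain, for $z_1,z_2$ in $\cD_l$ or its conjugate,
\begin{equation}
\label{eq:out2}
|\tr G_{H_l}(z_1)MG_{H_l}(z_2)M|\le C\ell^2\Psi\log n .
\end{equation}
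The first bound in \eqref{eq:out1} gives \eqref{eq:I2}. The second, averaged over $M=\be_i\be_i^{\mathsf T}$, gives \eqref{eq:I1}. Finally, $\hs{R^{1/2}MR'^{1/2}}^2=\tr RMR'M$ is increasing in each of the positive matrices $R$ and $R'$. By \eqref{eq:dyadic}, \eqref{eq:out1} and \eqref{eq:out2}, the square of the left-hand side of \eqref{eq:I3} is at most
\[
C(\log n)^2\cdot\ell^2\Psi\log n=C\ell^{7/2}\Psi\le\Psi^2 .
\]
None of the constants depends on $l$. This proves $(\mathrm I_l)$, and hence Proposition~\ref{prop:core}.\qed

\section{Proof of Theorem~\ref{thm:main}: local statistics}
\label{sec:univ}

In Section~\ref{sec:red} we write $\Pmic$ as a mixture of conditioned models. In Section~\ref{sec:res} we show that slightly more than $n$ edges can be resampled, ignoring the constraint, without changing the local statistics. In Section~\ref{sec:gauss} we replace the resulting noise by a GOE matrix.

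\subsection{Reduction to a conditioned model}
\label{sec:red}

For $0\le q\le\alpha$, realise $\Pcan$ as $a_e=y_e\oplus\xi_e$, where $\oplus$ is addition modulo $2$, $\xi$ has law $\QQ$, and the $y_e$ are independent Bernoulli variables with means $(p_e-q)/(1-2q)$, independent of $\xi$. Then $H=A/\sqrt n$ has the form \eqref{eq:model}, with $\beta_e=1-2y_e\in\{-1,1\}$ and with $V=V^{(q)}$ given by
\[
V_e=n^{-1/2}\big(q+(1-2q)y_e\big),\qquad V_{ii}=0 .
\]
Extend $\Pmic$ to the pair $(y,\xi)$ by conditioning on $y\oplus\xi\in\Gamma$. Put $T_0=\alpha(1-\alpha)$.

\begin{lemma}
\label{lem:reduction}
The limit in {\rm(A3)} has a continuous density $\varrho$. Let $\varrho(E)>0$, $\kappa=\frac12\min\{\varrho(E),1\}$, $K=2+\sqrt{2/T_0}$ and $0<\omega\le\kappa$. There are $q\in(0,\alpha)$ and $r\in(0,1)$, not depending on $\delta$, such that w.o.p.\ under $\Pmic$ the following hold.\\
{\rm(a)} Given $y$, the law of $\xi$ is $\QQ$ conditioned on an additive event of probability at least $\exp(-2n^{1-\varepsilon})$.\\
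{\rm(b)} $|\im m_V-\pi\varrho(E)|\le\omega$ and $|m_V|\le K-1$ on $\cD_N$.
\end{lemma}

\begin{proof}
The event $\Gamma_y=\{\xi\colon y\oplus\xi\in\Gamma\}$ is additive. The law of $y$ under $\Pmic$ has density $\ee^{S_n}\QQ(\Gamma_y)$ with respect to its law under $\Pcan$. Hence $\Pmic(\QQ(\Gamma_y)<\ee^{-S_n-\ell})\le\ee^{-\ell}$, which proves (a).

Changing one row and column of $V$ changes $m_V(w)$ by at most $C/(n\im w)$. By McDiarmid's inequality,
\begin{equation}
\label{eq:mcd}
\Pcan\big(|m_V(w)-\Ecan m_V(w)|>s\big)\le4\exp\big(-cns^2(\im w)^2\big).
\end{equation}
Every subsequence therefore has a further subsequence along which the spectral distribution of $V^{(\alpha)}$ converges in $\Pcan$-probability to a probability measure $\nu$. The variables $y_e$ for the parameter $q$ can be obtained from those for the parameter $\alpha$ by independent flips of probability $(\alpha-q)/(1-2q)$. In this coupling, given $V^{(\alpha)}$, the off-diagonal entries of $V^{(q)}-V^{(\alpha)}$ are independent, centred, bounded by $n^{-1/2}$, and of variance $t/n$ with $t=T_0-T$. By Pastur's deformed semicircle law \cite[Chapter 18]{PS}, $\Ecan m_V$ converges locally uniformly on the upper half-plane to the solution $m_t$ of
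\[
m_t(z)=m_\nu(z+tm_t(z)),\qquad\im m_t(z)>0,
\]
where $m_\nu$ is the Stieltjes transform of $\nu$. For $q=0$ we have $V=H$, so $m_{T_0}$ is the Stieltjes transform of the limit in (A3).

We recall two bounds of Biane \cite{Biane}. Put $w=z+tm_t(z)$ and $\mathcal I=\int|x-w|^{-2}\nu(\mathrm dx)$. Taking imaginary parts in the equation gives $t\mathcal I<1$. Hence $|m_t|^2\le1/t$, $|m_\nu'(w)|\le1/t$ and
\[
\re\big(1-tm'_\nu(w)\big)\ge t\big(\mathcal I-\re m_\nu'(w)\big)=2t\int\Big(\im\frac1{x-w}\Big)^2\nu(\mathrm dx)\ge2t(\im m_t)^2 .
\]
Since $m_t'=m_\nu'(w)/(1-tm_\nu'(w))$, the function $(\im m_t)^3$ is Lipschitz with constant $3/(2t^2)$. In particular, $\varrho$ exists and is continuous.

Moreover $\Ecan\hs{H-V}^2\le nT$, so $|m_{T_0-T}-m_{T_0}|\le T^{1/4}$ at the point $E+\ii T^{1/8}$. Combine this with the Lipschitz bound. For $q$ and $r$ small enough, independently of $\nu$ and $\delta$, we get $|\im m_{T_0-T}-\pi\varrho(E)|\le\omega/2$ and $|m_{T_0-T}|\le K-2$ on $\cD_N$. Applying \eqref{eq:mcd} on a finite net, we see that (b) fails with $\Pcan$-probability at most $\ee^{-cn}$. Now use \eqref{eq:rare} and (A2).
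\end{proof}

From now on we condition on a value of $y$ for which (a) and (b) hold. Then $H=H(\xi)$ is a conditioned model with $\beta_e=\pm1$.

If $v$ is a unit eigenvector with eigenvalue $\mu\in[E-r,E+r]$, then $|v_i|^2\le\eta_0R_H(\mu+\ii\eta_0)_{ii}$. By Proposition~\ref{prop:core}, w.o.p.\ this is at most $n^{-1+\delta}\Psi$ for all such $v$ and all $i$. As $\delta\in(0,\varepsilon]$ is arbitrary, Theorem~\ref{thm:main}(2) follows.

\subsection{Resampling}
\label{sec:res}

Fix $f_1,\dots,f_J$, choose $\delta=\varepsilon/(20J)$, and put
\[
\Phi(H)=\prod_{j=1}^J\tr f_j\big(n\varrho(E)(H-E)\big).
\]
The function $\Phi$ and its first three derivatives are bounded by a fixed power of $n$. So we may ignore the complements of events of overwhelming probability when taking expectations. Write $\partial_M$ for the derivative in the direction $M$.

\begin{lemma}
\label{lem:deriv}
Let $H$ be real symmetric, let $R=R_H(E+\ii\eta_0)$, and suppose that $\max_iR_{ii}\le\Psi$. Then $|\partial_M\Phi(H)|\lesssim n^{4J\delta}\hs{R^{1/2}MR^{1/2}}$ for every real symmetric $M$. Moreover, for $X=n^{-1/2}(\be_i\be_k^{\mathsf T}+\be_k\be_i^{\mathsf T})$, where $i=k$ is allowed,
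\[
\sup_{|h|\le1}|\partial_X^s\Phi(H+hX)|\lesssim n^{4J\delta-s/2},\qquad s\le3 .
\]
\end{lemma}

\begin{proof}
Every $f\in C_c^\infty(\Real)$ has a compactly supported extension $\tilde f$ to $\mathbb C$ with $|\bar\partial\tilde f(\zeta)|\le C|\im\zeta|^4$. The Helffer--Sj\"ostrand formula reads
\[
\tr f(n(H-E))=\frac1{\pi n}\int_{\mathbb C}\bar\partial\tilde f(\zeta)\,\tr G_H(E+\zeta/n)\,\mathrm d^2\zeta .
\]
On the support of $\tilde f$, the matrix $G=G_H(E+\zeta/n)$ satisfies $|G|\le Cn^\delta|\im\zeta|^{-1}R$. Since $\partial_M^s\tr G=(-1)^ss!\tr[(GM)^sG]$, we get
\[
|\partial_M^s\tr f(n(H-E))|\le Cn^{4\delta}\,\frac{\tr R}n\,\hs{R^{1/2}MR^{1/2}}^s,\qquad0\le s\le3 .
\]
Also $\hs{R^{1/2}XR^{1/2}}\le2n^{-1/2}\max_iR_{ii}$. The product rule gives the first claim, and the second claim for $h=0$.

For $\eta\ge\eta_0$, the entries of $G_H(E+\ii\eta)$ are bounded by $\Psi$. By the resolvent expansion, those of $G_{H+hX}(E+\ii\eta)$ are bounded by $2\Psi$. By \eqref{eq:dyadic}, the diagonal entries of $R_{H+hX}(E+\ii\eta_0)$ are then $\lesssim1$, and the same argument applies to $H+hX$.
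\end{proof}

Put $\sigma=n^{-1+3\delta}$. Let $\xi'$ be obtained from $\xi$ by replacing each coordinate, independently with probability $\sigma$, by a fresh Bernoulli$(q)$ variable.

\begin{lemma}
\label{lem:resample}
$|\Exp\,\Phi(H(\xi))-\Exp\,\Phi(H(\xi'))|\lesssim n^{(4J+2)\delta-\varepsilon/2}$.
\end{lemma}

\begin{proof}
Take the random enumeration of Section~\ref{sec:test}. Let $\xi^{(l)}$ be $\xi$ with fresh variables on $B_l$, and put $H^{(l)}=H(\xi^{(l)})$. Then $\xi'$ has the law of $\xi^{(l)}$ with $l$ an independent Binomial$(N,\sigma)$ variable, which is w.o.p.\ at most $n^{1+3\delta}$.

Fix $1\le l\le n^{1+3\delta}$ and put $U=B_l$. Let $\nabla_e\Phi$ be the difference between the values of $\Phi(H^{(l)})$ when the coordinate $e$ is set to $1$ and to $0$. The vectors $\xi^{(l-1)}$ and $\xi^{(l)}$ differ only at $e(l)$. Given the enumeration and their common coordinates, their means at $e(l)$ differ by $b^U_{e(l)}$. Averaging over the position of $e(l)$ in $U$, we get
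\begin{equation}
\label{eq:tele}
\Exp\,\Phi(H^{(l-1)})-\Exp\,\Phi(H^{(l)})=\frac1l\,\Exp\sum_{e\in U}b_e^U\,\nabla_e\Phi .
\end{equation}

Now condition on $(U,\xi_U)$. By Lemma~\ref{lem:bias}(a), $D^U$ becomes deterministic. By Lemma~\ref{lem:bias}(b) applied to $U^c$, the law of $\xi^{(l)}$ is $\QQ$ conditioned on an additive event, and w.o.p.\ this event has probability at least $\exp(-3n^{1-\varepsilon})$. So $H^{(l)}$ is a conditioned model. By \eqref{eq:init}, w.o.p.\ the matrix $M_0=n^{-\delta}D^U/\hs{D^U}$ satisfies the hypotheses of Proposition~\ref{prop:core}. That proposition, Lemma~\ref{lem:deriv} and \eqref{eq:bias} show that, w.o.p.,
\[
\Big|\sum_{e\in U}b_e^U\,\nabla_e\Phi\Big|
\lesssim|\partial_{D^U}\Phi(H^{(l)})|+n^{4J\delta-1}\sum_{e\in U}|b_e^U|
\lesssim n^{4J\delta}\Big(n^{\delta-\varepsilon/2}+n^{-1}\sqrt{l\,n^{1-\varepsilon}}\Big).
\]
The right-hand side is $\lesssim n^{(4J+2)\delta-\varepsilon/2}$. Insert this into \eqref{eq:tele} and sum over $l$.
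\end{proof}

\subsection{Transfer to a matrix with a Gaussian component}
\label{sec:gauss}

Put $\tau=\sigma q$ and $t=\tau(1-\tau)$. The resampling changes $0$ into $1$ with probability $\sigma q$, and $1$ into $0$ with probability $\sigma(1-q)$. We may therefore realise it as
\[
\xi'_e=(\chi_e\xi_e)\oplus\varphi_e,\qquad\Pro(\chi_e=0)=\frac{\sigma(1-2q)}{1-2\tau},\qquad\Pro(\varphi_e=1)=\tau,
\]
where the Bernoulli variables $\chi_e,\varphi_e$ are independent of each other and of $\xi$. Put $H^*=\Exp[H(\xi')\mid\xi,\chi]$. Given $(\xi,\chi)$, the off-diagonal entries of $H(\xi')-H^*$ are independent and centred, with variance exactly $t/n$ and third absolute moment at most $\tau n^{-3/2}$. Let $W$ be an independent GOE matrix with off-diagonal variance $1/n$.

\begin{lemma}
\label{lem:lindeberg}
$|\Exp\,\Phi(H(\xi'))-\Exp\,\Phi(H^*+\sqrt t\,W)|\lesssim n^{(4J+3)\delta-1/2}$. Moreover, w.o.p.,
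\begin{equation}
\label{eq:reg}
|\im m_{H^*}-\pi\varrho(E)|\le2\omega\quad\text{and}\quad|m_{H^*}|\le2K\qquad\text{on }\cD_0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider any symmetric matrix $\widetilde H$ in which each entry is taken from one of $H(\xi')$, $H^*$ and $H^*+\sqrt t\,W$, according to a deterministic rule. Given $(\chi,\varphi,W)$, the entry $\widetilde H_e$ is an affine function of $\xi_e$. So $\widetilde H$ has the form \eqref{eq:model}, with a matrix $\widetilde V$ and with coefficients that satisfy $\widetilde\beta_e=0$ if $\chi_e=0$ and $|\widetilde\beta_e|\in\{1-2\tau,1\}$ otherwise.

W.o.p.\ each row contains $O(n^{3\delta})$ pairs with $\chi_e=0$ or $\varphi_e=1$, and $\hs W^2\le Cn$. In that case (M2) holds and $\hs{\widetilde V-V}^2\le Cn^{3\delta}$. The latter gives $m_{\widetilde V}=m_V+o(1)$ on $\cD_N$, so (M3) holds by Lemma~\ref{lem:reduction}(b). Hence Proposition~\ref{prop:core} applies, and w.o.p.\ $\widetilde H$ satisfies the hypothesis of Lemma~\ref{lem:deriv}. Taking $\widetilde H=H^*$, we also obtain \eqref{eq:reg}.

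Now replace the entries of $H(\xi')$ by those of $H^*+\sqrt t\,W$, one at a time. At each step, expand $\Phi$ around the matrix $\widetilde H$ whose current entry is that of $H^*$, and condition on $\xi$, $\chi$ and the other entries. For an off-diagonal entry the first two moments agree, so the error is $\lesssim\tau n^{4J\delta-3/2}$. For a diagonal entry the first moments agree, so the error is $\lesssim\tau n^{4J\delta-1}$. Summing over the entries gives the claim.
\end{proof}

We use the following special case of a theorem of Landon, Sosoe and Yau. They state it for diagonal initial data near the energy $0$. The form below follows by a shift and the orthogonal invariance of $W$.

\begin{theorem}[{\cite[Theorem 2.2]{LSY}}]
\label{thm:LSY}
Let $V_n$ be deterministic real symmetric $n\times n$ matrices with $\|V_n\|\le n^C$ and
\[
c\le\im m_{V_n}(E'+\ii\eta)\le C\qquad\text{for }|E'-E|\le n^{-\delta},\quad n^{-1+\delta}\le\eta\le10 .
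\]
Let $n^{-1+2\delta}\le t\le n^{-3\delta}$. For $\im z>0$, let $m_{\mathrm{fc}}(z)$ be the unique solution of $m=m_{V_n}(z+tm)$ with $\im m>0$, and put $\varrho_{\mathrm{fc}}=\pi^{-1}\lim_{\eta\downarrow0}\im m_{\mathrm{fc}}(E+\ii\eta)$. Then the correlation functions of the points $n\varrho_{\mathrm{fc}}(\mu-E)$, where $\mu$ runs over the eigenvalues of $V_n+\sqrt t\,W$, converge vaguely to those of $\Sine$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Consider any sequence of values of $H^*$ that satisfy \eqref{eq:reg}. Theorem~\ref{thm:LSY} applies to it. Indeed, $\|H^*\|\le\sqrt n$ and $t\asymp n^{-1+3\delta}$. The bounds for $\eta\le r$ follow from \eqref{eq:reg}, and those for $r\le\eta\le10$ follow because $\eta\im m_{H^*}(E'+\ii\eta)$ is increasing in $\eta$ and at most $1$.

For small $\eta>0$, \eqref{eq:reg} shows that $m\mapsto m_{H^*}(E+\ii\eta+tm)$ maps the compact convex set $\{|m|\le2K,\ |\im m-\pi\varrho(E)|\le2\omega\}$ into itself. By Brouwer's theorem and uniqueness, this set contains $m_{\mathrm{fc}}(E+\ii\eta)$. Therefore $|\varrho_{\mathrm{fc}}-\varrho(E)|\le\omega$.

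Define the continuous function
\[
\Lambda(s)=\Exp\bigg[\prod_{j=1}^J\sum_{x\in\Sine}f_j\big(x\varrho(E)/s\big)\bigg],\qquad s>0 .
\]
Passing to subsequences along which $\varrho_{\mathrm{fc}}$ converges, we deduce from Theorem~\ref{thm:LSY} that
\[
\Exp\big[\Phi(H^*+\sqrt t\,W)\mid H^*\big]=\Lambda(\varrho_{\mathrm{fc}})+o(1).
\]
Since the sequence was arbitrary, this holds uniformly on the event \eqref{eq:reg}. By the choice of $\delta$, the errors in Lemmas~\ref{lem:resample} and \ref{lem:lindeberg} tend to zero, uniformly in $y$. Averaging over $y$, we obtain
\[
\limsup_{n\to\infty}\big|\Emic[\Phi(H)]-\Lambda(\varrho(E))\big|\le\sup_{|s-\varrho(E)|\le\omega}\big|\Lambda(s)-\Lambda(\varrho(E))\big| .
\]
The left-hand side does not depend on $\omega$. Letting $\omega\downarrow0$ proves \eqref{eq:main}.
\end{proof}

\end{document}
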